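\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{algorithm}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Beating One Half for Online Spectrum Allocation over Heterogeneous Channels with Sensing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator of a cognitive radio network serves requests with valuations and deadlines on channels that are idle at random. Sensing may be wrong, and every collision with a primary user is penalized. Li, Zheng, Ekici and Shroff proved that a greedy algorithm earns half of the optimal offline social welfare when all channels are identical and none belongs to the operator. We remove both restrictions and raise the ratio. As in their model, channels are independent across frequency and time and have known statistics, the request sequence is fixed in advance, and the offline optimum knows the requests but not the future channel states. We first show that the greedy algorithm has no positive competitive ratio on heterogeneous channels. We then give a randomized algorithm that is $13/24$-competitive for every set of channels. A rounded version has ratio $0.54$ and runs in time polynomial in the input length and the number of slots. The same method gives a deterministic $1/2$-competitive algorithm for every set of channels, and the randomized ratio $1-1/e-2/\sqrt m$ when each class of identical channels offers at least $m\ge1$ channels per slot in expectation. The results concern allocation; we do not claim incentive compatibility.
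\end{abstract}

\section{Introduction}

In a Cognitive Radio Network (CRN), an operator lets secondary users (SUs) transmit in the gaps left by primary users (PUs). Li, Zheng, Ekici and Shroff~\cite{Li} introduced a model with two kinds of channels. The operator sees the true state of its own channels. The others must be sensed, and a sensing error may cause a collision, for which the operator pays a penalty. Requests arrive online, each with a valuation and a deadline. The main guarantee of~\cite{Li} (Proposition IV.1 there) is that a greedy algorithm is $1/2$-competitive, provided that the operator has no channels of its own and all sensed channels have the same parameters. Other systems, including every system with both kinds of channels, are evaluated there by simulation.

Heterogeneity changes the problem. On identical channels, the expected collision cost of serving a request is a constant that can be subtracted from every valuation. On different channels, a request must choose between a costly channel now and a cheap one that may appear later, and the cheap one may be taken by a request that has not yet arrived. \emph{An online algorithm must therefore solve a stopping problem for each request while hedging against unknown competitors.}

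Three lines of work treat parts of this problem. In the first, the reward for serving a request does not depend on the channel. One perfect channel gives packet scheduling with deadlines, for which the ratio $1-1/e$ is attainable with randomization~\cite{Chin} and $(\sqrt5-1)/2$ without it~\cite{Vesely}. For vertex-weighted online matching with stochastic rewards, Goyal and Udwani~\cite{GU} obtain $1-1/e$ for decomposable success probabilities, and Udwani~\cite{Udwani} obtains $0.531$ for arbitrary ones. These models have no collision costs. The second line is edge-weighted online matching with free disposal, where the supply is deterministic. The fractional ratio is $1-1/e$~\cite{Feldman}. Fahrbach et al.~\cite{Fahrbach} first exceeded $1/2$ with an integral algorithm, and Farhadi and Hajiaghayi~\cite{FH} recently reached $0.6$. The third line allows edge weights and random supply, but in our terms it assumes that all requests are known at the start~\cite{PPSW,BDM}. There, Braverman et al.~\cite{BDPSW} approximate the best policy within $0.678$ in polynomial time.

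None of these results covers unknown requests together with random channels of different costs. Even a composition of the fractional algorithm with the last guarantee, were one available, would give $(1-1/e)\cdot0.678<0.43$. We know of no earlier constant ratio for the general model of~\cite{Li}. In that model, which has independent channels with known statistics and a request sequence fixed in advance, we prove the following.

\begin{itemize}
\item A randomized online algorithm is $13/24$-competitive for arbitrary channels of both kinds (Proposition~\ref{prop:main}). This is our main result. The ratio $0.54$ is attained in time polynomial in the input length and the number of slots.
\item A deterministic online algorithm is $1/2$-competitive for arbitrary channels (Proposition~\ref{prop:det}). In contrast, the greedy algorithm of~\cite{Li} has no positive ratio on two channels, however its reservation prices are set from the channel parameters (Proposition~\ref{prop:greedy}).
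\item If each class of identical channels offers at least $m\ge 1$ channels per slot in expectation, a randomized algorithm has ratio $1-1/e-2/\sqrt m$ (Proposition~\ref{prop:large}).
\end{itemize}

We do not improve the larger constants quoted above for special cases, such as a single channel. Unlike~\cite{Li}, we give no payment scheme.

Several of our tools have precedents. Our upper bound on the optimum extends the linear program of~\cite{TT,PPSW}. Requests bid for channels with conditional probabilities as in~\cite{BDM}, and given the bids, our lottery has the same winner distribution as the sampling step of~\cite{BDPSW}. Our comparison with independent requests is related to submodular dominance~\cite{QS}. Pricing each valuation level separately is standard~\cite{Devanur,Fahrbach}. Choosing the action for an arrival by a zero-sum game against all fractional benchmarks, with a potential at each level, appears in~\cite{FH}; see also the minimax framework of~\cite{KMPS}. What we add is a reduction of simultaneous unreliable channels to a sequential scan, a comparison lemma that allows failed requests to return and discards no request, and prices that account for unknown arrivals and rounding loss together.

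Section~\ref{sec:model} describes the model, and Section~\ref{sec:off} bounds the offline optimum. Section~\ref{sec:on} presents the online algorithm. Section~\ref{sec:ratio} derives its competitive ratios, and Section~\ref{sec:con} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{Li}. Time is divided into slots $1,\dots,H$. There are $C$ channels: a set $T_1$ managed by the operator and a set $T_2$ that must be sensed. We say that a channel is \emph{offered} in a slot if it is observed idle (for $T_1$) or sensed idle (for $T_2$). Channel $k$ is offered with probability $\alpha_k$. Given that it is offered, it is truly idle with probability $p_k$. In the notation of~\cite{Li}, $(\alpha_k,p_k)=(\pi_1(k),1)$ for $k\in T_1$ and $(\alpha_k,p_k)=(P_I(k),P_0(k))$ for $k\in T_2$. These parameters are known. States and sensing results are independent across channels and slots.

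A collision costs $Q\ge0$. We delete channels with $\alpha_kp_k=0$, number the others so that $p_1\ge\dots\ge p_C$, and put
\[
\mu_k=\alpha_kp_k,\qquad c_k=Q(1-p_k)/p_k .
\]
Thus $c_1\le\dots\le c_C$.

Request $i$ has valuation $w_i\ge0$ and needs one successful transmission in the slots $a_i,\dots,d_i$. It is submitted by the start of slot $a_i$. Requests are numbered $1,\dots,N$ in order of submission. A request is \emph{outstanding} in a slot of its window if it was not served earlier. In each slot the operator sees which channels are offered and chooses a matching between outstanding requests and offered channels. A request assigned to an idle channel is served and earns $w_i$. A request assigned to a busy channel costs $Q$ and remains unserved. The outcome is known by the end of the slot. Assigning $i$ to an offered channel $k$ therefore has expected value
\[
p_kw_i-(1-p_k)Q=p_k(w_i-c_k).
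\]

Social welfare is the total valuation served minus the total penalty. Let $\OPT$ be the largest expected welfare of a policy that knows all requests at the start but learns the channel states only as described above. This is the value of the dynamic program of~\cite{Li}. An online algorithm learns each request on submission and need not know $N$ or $H$. It is \emph{$\rho$-competitive} if its expected welfare $\ALG$ is at least $\rho\,\OPT$ for every fixed request sequence. The expectation covers the channels and the random choices of the algorithm.

\section{An Upper Bound on the Offline Optimum}\label{sec:off}

An offline policy sees all offered channels of a slot before it assigns any of them. In this section we bound its welfare by a linear program in which channels are examined one at a time. We start with a single slot.

\begin{lemma}\label{lem:slot}
Consider any rule for matching a set $D$ of requests to the offered channels of one slot. Let $z_i$ be the probability that it serves $i$, and let $\kappa$ be its expected penalty. There are numbers $q_{ik}\ge0$ such that
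\begin{equation}\label{eq:slot}
\sum_{i\in D}q_{ik}\le1,\qquad q_{ik}+\sum_{l<k}\alpha_lq_{il}\le1\qquad\text{for all }i,k,
\end{equation}
and such that $\sum_k\mu_kq_{ik}=z_i$ for all $i$ and $\sum_{i,k}\mu_kc_kq_{ik}\le\kappa$.
\end{lemma}

\begin{proof}
Let $K$ be the set of pairs $(z',\kappa')$ for which some $q\ge0$ satisfying~\eqref{eq:slot} has $z'_i\le\sum_k\mu_kq_{ik}$ for all $i$ and $\kappa'\ge\sum_{i,k}\mu_kc_kq_{ik}$. It suffices to show $(z,\kappa)\in K$, since each row of $q$ can then be scaled down to give equality.

The set $K$ is a polyhedron, closed under decreasing $z'$ and increasing $\kappa'$. If $(z,\kappa)\notin K$, separation gives $\theta_i\ge0$ and $\eta\ge0$ with
\begin{equation}\label{eq:sep}
\sum_i\theta_iz_i-\eta\kappa>\sum_{i,k}\mu_k(\theta_i-\eta c_k)q_{ik}
\end{equation}
for every $q\ge0$ satisfying~\eqref{eq:slot}. The left side is the expected weight of the rule's matching when the pair $(i,k)$ has weight
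\[
p_k(\theta_i-\eta c_k)=p_k(\theta_i+\eta Q)-\eta Q .
\]
By the rearrangement inequality, a heaviest matching of any given size pairs the $j$th largest $\theta_i$ with the $j$th offered channel. The weights of these pairs are nonincreasing in $j$, so the pairs of positive weight form a heaviest matching overall.

That matching is produced by the following scan of $k=1,\dots,C$. The \emph{candidate} for $k$ is the unassigned request with the largest $\theta_i$, provided that $\theta_i>\eta c_k$. The candidate is assigned if $k$ is offered. Let $q_{ik}$ be the probability that $i$ is the candidate for $k$. This event depends only on the channels before $k$, so $i$ is assigned to $k$ with probability $\alpha_kq_{ik}$. A channel has at most one candidate, and a request assigned before $k$ is not the candidate for $k$. Hence~\eqref{eq:slot} holds. For this $q$, the right side of~\eqref{eq:sep} is the expected weight of a heaviest matching, a contradiction.
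\end{proof}

Call a pair $\sigma=(t,k)$ a \emph{cell}, and order cells first by slot and then by channel. Write $\mu_\sigma=\mu_k$ and $c_\sigma=c_k$. For request $i$ let
\[
E_i=\{(t,k):a_i\le t\le d_i,\ c_k<w_i\},\qquad v_{i\sigma}=\mu_\sigma(w_i-c_\sigma).
\]
A vector indexed by $E_i$ is understood to be zero on all other cells. For such a vector $q$ define
\begin{equation}\label{eq:R}
R_{(t,k)}(q)=1-\sum_{t'<t}\sum_l\mu_lq_{(t',l)}-\sum_{l<k}\alpha_lq_{(t,l)}
\end{equation}
and
\begin{equation}\label{eq:P}
P_i=\{q\in\mathbb R^{E_i}:0\le q_\sigma\le R_\sigma(q)\text{ for all }\sigma\in E_i\}.
\end{equation}
The polytope $P_i$ lies in $[0,1]^{E_i}$ and is known as soon as $i$ is submitted.

\begin{proposition}\label{prop:lp}
There are vectors $q_i^*\in P_i$ such that
\begin{equation}\label{eq:valid}
\sum_iq^*_{i\sigma}\le1\ \text{ for every cell }\sigma,\qquad
\OPT\le\sum_i\sum_{\sigma\in E_i}v_{i\sigma}q^*_{i\sigma}.
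\end{equation}
\end{proposition}

\begin{proof}
Fix an optimal offline policy. For each slot $t$ and each history before $t$, apply Lemma~\ref{lem:slot} to the outstanding requests, and set $q_{ik}=0$ for the others. Let $q^*_{i,(t,k)}$ be the expectation of $q_{ik}$ over the history. Then $i$ is served in slot $t$ with probability $\sum_k\mu_kq^*_{i,(t,k)}$. So it is outstanding in a slot $t$ of its window with probability $1-\sum_{t'<t}\sum_l\mu_lq^*_{i,(t',l)}$.

Averaging~\eqref{eq:slot} now gives $\sum_iq^*_{i\sigma}\le1$ and $q^*_{i\sigma}\le R_\sigma(q_i^*)$. The expected penalty is at least $\sum_{i,\sigma}\mu_\sigma c_\sigma q^*_{i\sigma}$, so $\OPT\le\sum_{i,\sigma}v_{i\sigma}q^*_{i\sigma}$. Finally, set $q^*_{i\sigma}=0$ whenever $c_\sigma\ge w_i$. This preserves the constraints and does not decrease the sum.
\end{proof}

\section{Online Algorithm}\label{sec:on}

In this section we show that fixed reservation prices fail on heterogeneous channels. We then replace them by a plan for each request and bound the welfare that the plans earn.

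\subsection{The Limit of Reservation Prices}

The greedy algorithm of~\cite{Li} gives the offered channels, best first, to the outstanding requests in decreasing order of valuation. It gives $k\in T_2$ to request $i$ only if $w_i$ exceeds a reservation price $\theta(k)$.

\begin{proposition}\label{prop:greedy}
For every $\delta\in(0,1)$ there is a system with $|T_1|=|T_2|=1$ on which the greedy algorithm has competitive ratio at most $9\delta$, for every fixed reservation price.
\end{proposition}

\begin{proof}
Let $Q=1$, $(\alpha_1,p_1)=(\delta^2,1)$ and $(\alpha_2,p_2)=(1/2,1/2)$, so $c_2=1$. There is one request, with $w=1+\delta$.

If $\theta(2)\ge w$, give it a window of one slot. Greedy earns $\delta^2w\le2\delta^2$, while $\OPT\ge\delta/4$.

If $\theta(2)<w$, give it a window so long that waiting for channel 1 earns at least $1$. In each slot in which the request is outstanding, greedy serves it with probability at least $1/4$ and earns at most $2\delta^2+\delta/4$ in expectation. The expected number of such slots is at most $4$, so greedy earns at most $9\delta$.
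\end{proof}

\subsection{Plans and Lotteries}

Fix an integer $L\ge1$. Each cell is allocated by a lottery with $L$ places, for which requests enter tickets. A \emph{plan} for request $i$ is a vector $y=(y_{\sigma j})\ge0$, indexed by $\sigma\in E_i$ and $j\in\{1,\dots,L\}$, such that
\begin{equation}\label{eq:plan}
\sum_jy_{\sigma j}\le R_\sigma(x)\quad\text{for all }\sigma\in E_i,\qquad\text{where }x_\sigma=\sum_j\frac jL\,y_{\sigma j}.
\end{equation}
The plans form a compact polytope that contains $0$ and is closed under decreasing coordinates toward $0$. We write $y_i$ and $x_i$ for the vectors chosen for request $i$. They will depend only on the channel parameters and on requests $1,\dots,i$, so they are not random.

A request is \emph{free} at cell $(t,k)$ if it is outstanding in slot $t$ and has not been assigned to a channel $l<k$ in that slot.

\begin{algorithm}[ht]
\caption{Lottery Algorithm}\label{alg:on}
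When request $i$ is submitted, compute its plan $y_i$ (Sections~\ref{sec:choose} and~\ref{sec:ratio}).\\
In each slot $t$:
\begin{algorithmic}[1]
\FOR{$k=1$ to $C$, with $\sigma=(t,k)$}
\STATE Each free request $i$ independently enters $J_{i\sigma}$ tickets, where $J_{i\sigma}=j$ with probability $y_{i\sigma j}/R_\sigma(x_i)$ for $j=1,\dots,L$, and $J_{i\sigma}=0$ otherwise. Here $0/0=0$.
\STATE Keep the $L$ tickets whose owners have the highest valuations. If there are fewer than $L$, add blanks.
\STATE Draw one of the $L$ places uniformly. Its owner, if any, is \emph{picked}.
\STATE If a request is picked and channel $k$ is offered, assign the request to $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:on} produces a matching in every slot. We put $J_{i\sigma}=0$ if $i$ is not free at $\sigma$. The ticket counts of different requests are dependent. We compare them with independent variables $X_{i\sigma}$, where $X_{i\sigma}=j$ with probability $y_{i\sigma j}$ for $j\ge1$, and $X_{i\sigma}=0$ otherwise.

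\begin{lemma}\label{lem:compare}
For any plans, any cell $\sigma$ and any set $A$ of requests,
\[
\E\min\Big\{L,\sum_{i\in A}J_{i\sigma}\Big\}\ \ge\ \E\min\Big\{L,\sum_{i\in A}X_{i\sigma}\Big\}.
\]
\end{lemma}

\begin{proof}
The algorithm does not use the sensing result or the state of a cell before Line 5 for that cell, so we may sample them at that moment. Call Lines 2--5 a \emph{real step}. In a \emph{solo step}, tickets are entered as in Line 2, but each request $i$ is picked independently with probability $1/L$ times its number of tickets. Each picked request then performs Line 5 on its own independent copy of the channel.

Suppose first that all steps are solo steps. Then the requests evolve independently. By induction over cells, request $i$ is free at $\tau\in E_i$ with probability $R_\tau(x_i)$, and hence is picked there with probability $x_{i\tau}$. Indeed, the terms subtracted in~\eqref{eq:R} are the probabilities of the disjoint events that it was served at a given cell of an earlier slot, or assigned at a given earlier cell of the same slot. So the ticket counts at $\sigma$ are distributed as $(X_{i\sigma})_i$.

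We now replace the solo steps before $\sigma$ by real steps, one at a time and starting from the first. It suffices to show that no replacement decreases the expectation in the lemma. Consider the replacement at $\tau=(t,k)<\sigma$. Steps before $\tau$ are real, and steps after $\tau$ are solo. Condition on the history before $\tau$ and on the tickets entered at $\tau$. Given the set $T$ of requests picked at $\tau$, the requests evolve independently, with the same laws under either kind of step. This holds for a real step because at most one request uses the channel.

For $i$ free at $\tau$, let $Y_i^1$ and $Y_i^0$ be its ticket count at $\sigma$ when it is, and is not, picked at $\tau$. For every other request let $Y_i^1=Y_i^0$ be its ticket count at $\sigma$. We claim that $Y_i^1$ is stochastically at most $Y_i^0$. The law of the count given that $i$ is free at $\sigma$ is fixed, and being picked has no effect unless $i$ is assigned. So we need only check that an assignment at $\tau$ does not make $i$ more likely to be free at $\sigma$.

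If $\sigma$ is in slot $t$, an assigned request is not free at $\sigma$. If $\sigma$ is in a later slot, the probability of being free there is a fixed multiple of the probability of ending slot $t$ unserved. After an assignment at $\tau$, the latter is $1-p_k$. Without one it is at least $1-p_k$, because the request makes at most one attempt in the rest of the slot, on a channel $l$ with $p_l\le p_k$. This proves the claim.

Couple the variables so that $\Delta_i=Y_i^0-Y_i^1\ge0$, independently for different $i$. Given $T$, the expectation in the lemma is
\[
\varphi(T)=\E\min\Big\{L,\sum_{i\in A}Y_i^0-\sum_{i\in A\cap T}\Delta_i\Big\}.
\]
Let $\ell_i=\varphi(\emptyset)-\varphi(\{i\})\ge0$. For each $s$, the function $u\mapsto\min\{L,s-u\}-\min\{L,s\}$ is concave and vanishes at $0$, so it is subadditive on $u\ge0$. Hence $\varphi(T)\le\varphi(\emptyset)-\sum_{i\in T}\ell_i$, with equality if $|T|\le1$.

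A solo step therefore gives $\E\varphi(T)\le\varphi(\emptyset)-\sum_i\ell_iJ_{i\tau}/L$. A real step has $|T|\le1$ and picks $i$ with probability at most $J_{i\tau}/L$, so it gives $\E\varphi(T)\ge\varphi(\emptyset)-\sum_i\ell_iJ_{i\tau}/L$.
\end{proof}

\subsection{Choosing the Plans}\label{sec:choose}

Fix numbers $0=n_0\le n_1\le\dots\le n_L=\rho\le1$, and put $n_s=0$ for $s<0$. We also write $n(s)$ for $n_s$. The number $\rho$ is the target ratio. For a cell $\sigma$ and a level $z$, define the \emph{vacancy} after $i$ requests by
\[
U^i_\sigma(z)=\Big(L-\sum_{h\le i:\ w_h>z}X_{h\sigma}\Big)^+ .
\]
The \emph{value} and the \emph{price} of the cell are
\[
F^i_\sigma=\mu_\sigma\int_{c_\sigma}^\infty\E\big[1-U^i_\sigma(z)/L\big]\,dz,\qquad
b^i_\sigma=\mu_\sigma\int_{c_\sigma}^\infty\E\big[\rho-n(U^i_\sigma(z))\big]\,dz .
\]
Both are finite, vanish for $i=0$, and are nondecreasing in $i$.

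Suppose that request $i$ is offered a plan $y$, and abbreviate $U=U^{i-1}_\sigma(z)$. Define its \emph{credit} and its \emph{shortfall} at $\sigma\in E_i$ by
\begin{align}
G_i(y)&=\sum_{\sigma\in E_i}\mu_\sigma\int_{c_\sigma}^{w_i}\E\Big[\sum_jy_{\sigma j}\Big(\frac{\min\{j,U\}}L-(n_U-n_{U-j})\Big)\Big]dz,\label{eq:G}\\
M_{i\sigma}(y)&=\mu_\sigma\int_{c_\sigma}^{w_i}\E\Big[n_U-\sum_jy_{\sigma j}(n_U-n_{U-j})\Big]dz.\label{eq:M}
\end{align}
These are affine functions of $y$, known when $i$ is submitted. The \emph{score} of the plan is
\begin{equation}\label{eq:score}
S_i(y)=G_i(y)-\max_{q\in P_i}\sum_{\sigma\in E_i}q_\sigma M_{i\sigma}(y).
\end{equation}
The next lemma shows that plans with nonnegative scores give the ratio $\rho$.

\begin{lemma}\label{lem:account}
For any plans, Algorithm~\ref{alg:on} satisfies $\ALG\ge\rho\,\OPT+\sum_iS_i(y_i)$.
\end{lemma}

\begin{proof}
If $i$ is picked at $\sigma$, then $w_i>c_\sigma$, and the cell earns $\mu_\sigma(w_i-c_\sigma)$ in expectation. Given the tickets, a request with valuation above $z$ is picked with probability $\min\{L,\sum_{i:w_i>z}J_{i\sigma}\}/L$. Integrating over $z>c_\sigma$ and applying Lemma~\ref{lem:compare} gives $\ALG\ge\sum_\sigma F^N_\sigma$.

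For $z<w_i$ we have $U^i_\sigma(z)=(U^{i-1}_\sigma(z)-X_{i\sigma})^+$, where the two variables on the right are independent. For $z\ge w_i$ the vacancy does not change. Hence
\[
G_i(y_i)=\sum_\sigma\big[(F^i_\sigma-F^{i-1}_\sigma)-(b^i_\sigma-b^{i-1}_\sigma)\big],\qquad
M_{i\sigma}(y_i)=\mu_\sigma\int_{c_\sigma}^{w_i}\E\,n(U^i_\sigma(z))\,dz .
\]
Summing the first identity over $i$ gives $\ALG\ge\sum_iG_i(y_i)+\sum_\sigma b^N_\sigma$. The second gives
\[
\rho v_{i\sigma}\le M_{i\sigma}(y_i)+b^i_\sigma\le M_{i\sigma}(y_i)+b^N_\sigma\qquad(\sigma\in E_i).
\]
Multiply by $q^*_{i\sigma}$ and sum. By~\eqref{eq:valid} and~\eqref{eq:score},
\[
\rho\,\OPT\le\sum_i\big(G_i(y_i)-S_i(y_i)\big)+\sum_\sigma b^N_\sigma\le\ALG-\sum_iS_i(y_i).\qedhere
\]
\end{proof}

A plan of maximum score is found by one linear program. Write $P_i=\{q\ge0:Bq\le\mathbf 1\}$. By duality, it suffices to maximize $G_i(y)-\mathbf 1^\top\xi$ over plans $y$ and vectors $\xi\ge0$ with $B^\top\xi\ge M_i(y)$. This program has $O(L|E_i|)$ variables and constraints. The following condition ensures that its value is nonnegative, whatever the earlier requests were.

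\begin{lemma}\label{lem:local}
Suppose that for every $q\in P_i$ there is a plan $y$ such that, for all $\sigma\in E_i$ and $s\in\{1,\dots,L\}$,
\begin{equation}\label{eq:local}
\sum_jy_{\sigma j}\Big(\frac{\min\{j,s\}}L-(1-q_\sigma)(n_s-n_{s-j})\Big)-q_\sigma n_s\ \ge\ 0 .
\end{equation}
Then some plan for request $i$ has nonnegative score.
\end{lemma}

\begin{proof}
Let $f(y,q)=G_i(y)-\sum_\sigma q_\sigma M_{i\sigma}(y)$. By~\eqref{eq:G} and~\eqref{eq:M}, $f(y,q)$ is obtained from the left side of~\eqref{eq:local} by setting $s=U^{i-1}_\sigma(z)$, taking the expectation, integrating over $z\in(c_\sigma,w_i)$, and summing with weights $\mu_\sigma$. The left side is zero for $s=0$. So the hypothesis gives $\min_q\max_yf(y,q)\ge0$. The function $f$ is affine in each argument, and both domains are nonempty compact polytopes. The minimax theorem yields $\max_yS_i(y)=\max_y\min_qf(y,q)\ge0$.
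\end{proof}

\emph{Remark:} Lemmas~\ref{lem:account} and~\ref{lem:local} use only that each $P_i$ is a polytope in $[0,1]^{E_i}$ and that some $q_i^*\in P_i$ satisfy~\eqref{eq:valid}. Section~\ref{sec:large} applies them to another such family.

\section{Competitive Ratios}\label{sec:ratio}

We now choose $L$ and the numbers $n_s$ in three ways.

\subsection{A Deterministic Algorithm}

With $L=1$, each request simply maximizes its marginal value, as in the greedy rule for submodular welfare~\cite{LLN}.

\begin{proposition}\label{prop:det}
For arbitrary $T_1$ and $T_2$ in the model of Section~\ref{sec:model}, there is a deterministic $1/2$-competitive online algorithm.
\end{proposition}

\begin{proof}
Take $L=1$ and $n_1=1/2$. The set of plans is then $P_i$. Let $g_\sigma=\mu_\sigma\int_{c_\sigma}^{w_i}\Pr(U^{i-1}_\sigma(z)=1)\,dz$. We have $G_i(y)=\frac12\sum_\sigma y_\sigma g_\sigma$ and $M_{i\sigma}(y)\le\frac12g_\sigma$. So a maximizer of $\sum_\sigma y_\sigma g_\sigma$ over $P_i$ has nonnegative score, and Lemma~\ref{lem:account} gives the ratio.

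It remains to remove the randomness. Let $i$ run by solo steps, entering a ticket at $\sigma$ with probability $r_\sigma$ when it is free. Its unconditional ticket probabilities satisfy $y_\sigma=r_\sigma R_\sigma(y)$, and they range over $P_i$ as $r$ ranges over $[0,1]^{E_i}$. The maximization is thus a finite-horizon decision process with reward $g_\sigma$ for a ticket at $\sigma$. It is solved by the recursion
\[
V(t,k)=\max\big\{V(t,k+1),\ g_{(t,k)}+(1-\alpha_k)V(t,k+1)+\alpha_k(1-p_k)V(t+1,1)\big\},
\]
where $V(t,C+1)=V(t+1,1)$, $V(d_i+1,1)=0$, and the second option is allowed only for $(t,k)\in E_i$. The resulting maximizer has $y_\sigma\in\{0,R_\sigma(y)\}$ for every $\sigma$. With these plans and a fixed rule for ties, Algorithm~\ref{alg:on} makes no random choice.
\end{proof}

\subsection{Beating One Half}

Four places per lottery suffice to exceed $1/2$. Against a vector $q$, we use a plan with $x=\frac89q$. The request then keeps probability at least $1/9$ of being free, which lets it answer a small $q_\sigma$ with few tickets at a time.

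\begin{proposition}[Main result]\label{prop:main}
Let $L=4$ and $(n_1,n_2,n_3,n_4)=(40,78,107,130)/240$, and give each request a plan of maximum score. For arbitrary $T_1$ and $T_2$ in the model of Section~\ref{sec:model}, Algorithm~\ref{alg:on} is $13/24$-competitive.
\end{proposition}

\begin{proof}
Here $\rho=130/240=13/24$. By Lemma~\ref{lem:account}, it suffices to verify the hypothesis of Lemma~\ref{lem:local}. Fix $q\in P_i$. For a cell $\sigma$ write $u=q_\sigma$, and choose $j\in\{0,1,2,3\}$ with $u\in I_j$, where
\[
I_0=[0,\tfrac1{24}],\qquad I_1=[\tfrac1{24},\tfrac18],\qquad I_2=[\tfrac18,\tfrac38],\qquad I_3=[\tfrac38,1].
\]
Set
\[
9y_{\sigma j}=(j+1)(1+8u)-32u,\qquad 9y_{\sigma,j+1}=32u-j(1+8u),
\]
and set the other entries at $\sigma$ to zero. If $j=0$, the entry $y_{\sigma0}$ is dropped. Both expressions are nonnegative on $I_j$. The entries at $\sigma$ sum to at most $(1+8u)/9$, with equality if $j\ge1$, and $x_\sigma=8u/9$. Since $x=\frac89q$,
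\[
R_\sigma(x)=\frac{1+8R_\sigma(q)}9\ge\frac{1+8u}9 .
\]
So $y$ is a plan. Let $\Lambda$ be the left side of~\eqref{eq:local}, and put $\nu_s=240n_s$. There are three cases.

\emph{Case 1: $j=0$.} The only entry is $y_{\sigma1}=32u/9$. Using $1-u\le1$,
\[
2160\,\Lambda\ge u\big[32(60-\nu_s+\nu_{s-1})-9\nu_s\big].
\]
For $s=1,2,3,4$ the bracket equals $280$, $2$, $29$ and $14$.

\emph{Case 2: $1\le s\le j$.} Now $\Lambda=\frac{1+8u}9\big(\frac s4-(1-u)n_s\big)-un_s$. This is decreasing in $n_s$, and $n_s\le s/6$. Hence
\[
\Lambda\ge\frac s{108}\big[(1+8u)(1+2u)-18u\big]=\frac s{108}(1-4u)^2\ge0 .
\]

\emph{Case 3: $1\le j<s$.} Both ticket counts are at most $s$, so
\[
2160\,\Lambda=(1920-9\nu_s)u+(1-u)W,\qquad
W=9y_{\sigma j}\nu_{s-j}+9y_{\sigma,j+1}\nu_{s-j-1}-(1+8u)\nu_s .
\]
The six possibilities are as follows.
\[
\begin{array}{|c|c|c|r|}
\hline
(j,s)&W&2160\,\Lambda&\text{discriminant}\\\hline
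(1,2)&2-1264u&2-48u+1264u^2&-7808\\
(1,3)&9-1144u&9-196u+1144u^2&-2768\\
(1,4)&6-880u&6-136u+880u^2&-2624\\
(2,3)&13-1176u&13-232u+1176u^2&-7328\\
(2,4)&24-1024u&24-298u+1024u^2&-9500\\
(3,4)&30-1040u&30-320u+1040u^2&-22400\\\hline
\end{array}
\]
Each quadratic has a positive leading coefficient and a negative discriminant, so it is positive. Thus~\eqref{eq:local} holds in every case.
\end{proof}

\subsection{Systems with Many Channels}\label{sec:large}

Group the channels into \emph{classes} with equal $(\alpha_k,p_k)$. If every class offers many channels, the optimum need not rely much on any one cell, and the ratio improves. There is no restriction on the number of classes or on how they differ.

\begin{proposition}\label{prop:large}
In the model of Section~\ref{sec:model}, suppose that every class offers at least $m\ge1$ channels per slot in expectation. Then there is a randomized online algorithm with competitive ratio at least $1-1/e-2/\sqrt m$.
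\end{proposition}

\begin{proof}
Replace $P_i$ in~\eqref{eq:score} by
\[
P_i'=\{q\in\mathbb R^{E_i}:0\le q_\sigma\le1/m\text{ and }R_\sigma(q)\ge0\text{ for all }\sigma\in E_i\}.
\]
We first find $q_i^*\in P_i'$ satisfying~\eqref{eq:valid}. Run an optimal offline policy after permuting the channel labels uniformly at random within each class. Its value is still $\OPT$. Define $q^*$ by letting $\alpha_kq^*_{i,(t,k)}$ be the probability that $i$ is assigned to $k$ in slot $t$. Then $\sum_iq^*_{i\sigma}\le1$ and $\OPT=\sum_{i,\sigma}v_{i\sigma}q^*_{i\sigma}$. If the class of $k$ has $C_k$ channels, symmetry gives $C_k\alpha_kq^*_{i,(t,k)}\le1$, so $q^*_{i,(t,k)}\le1/m$. The terms subtracted in $R_\sigma(q_i^*)$ are probabilities of disjoint events, so $R_\sigma(q^*_i)\ge0$. Setting the entries outside $E_i$ to zero gives the required vectors.

Now put
\[
L=\lceil\sqrt m\,\rceil,\qquad\lambda=\frac m{m+L},\qquad\gamma=\frac{L\lambda}{1+L\lambda},\qquad n_s=\lambda(1-\gamma^s)\quad(0\le s\le L).
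\]
Given $q\in P'_i$, let $y_{\sigma1}=L\lambda q_\sigma$, with all other entries zero. Then $x=\lambda q$ and $R_\sigma(x)\ge1-\lambda=L\lambda/m\ge y_{\sigma1}$, so $y$ is a plan. Since $L\lambda(1-\gamma)=\gamma$, the left side of~\eqref{eq:local} is at least
\[
q_\sigma\big[\lambda-L\lambda(n_s-n_{s-1})-n_s\big]=q_\sigma\big[\lambda-\lambda\gamma^s-n_s\big]=0 .
\]
By Lemmas~\ref{lem:account} and~\ref{lem:local}, plans of maximum score give the ratio $\rho=\lambda(1-\gamma^L)$. Finally, $\gamma^L\le(1+1/L)^{-L}\le(1+1/L)/e$, $\lambda\ge1-L/m$ and $\sqrt m\le L\le2\sqrt m$. Therefore
\[
\rho\ge1-\frac1e-\Big(1-\frac1e\Big)\frac Lm-\frac1{eL}\ge1-\frac1e-\frac2{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Time Complexity}

Assume that the input is rational, and count a draw from a rational distribution as one step. As a function of $z$, the law of $U_\sigma^{i-1}(z)$ is constant on each of at most $i$ intervals. All these laws are obtained by convolving the earlier plans in decreasing order of valuation, keeping $L+1$ probabilities at each step. The coefficients in~\eqref{eq:G} and~\eqref{eq:M} therefore take $O(L^2N|E_i|)$ arithmetic operations. Since each linear program uses the solutions of the earlier ones, we round the plans to keep the numbers short.

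\begin{proposition}\label{prop:time}
For arbitrary $T_1$ and $T_2$ in the model of Section~\ref{sec:model}, the ratio $0.54$ is attained by a randomized online algorithm whose running time is polynomial in $H$ and the input length.
\end{proposition}

\begin{proof}
Use the parameters of Proposition~\ref{prop:main}, and let $\varepsilon=1/600$. Ignore requests with $E_i=\emptyset$. For each other request, compute a plan of maximum score and round its entries down to multiples of $\delta_i=\varepsilon/(4L|E_i|i^2)$. The result is still a plan, and later requests use it in their vacancies. The score before rounding is nonnegative, because Lemma~\ref{lem:local} holds for any earlier plans.

The coefficient of $y_{\sigma j}$ has absolute value at most $v_{i\sigma}$ in each of $G_i$ and $M_{i\sigma}$. Also $q_\sigma\le1$ on $P_i$. So rounding lowers the score by at most $2L\delta_i\sum_{\sigma\in E_i}v_{i\sigma}$. We have $v_{i\sigma}\le\OPT$, since a policy may try request $i$ at cell $\sigma$ and do nothing else. The total loss is therefore at most $\sum_i\varepsilon\,\OPT/(2i^2)\le\varepsilon\,\OPT$. Lemma~\ref{lem:account} gives the ratio $13/24-1/600=0.54$.

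The entries of each rounded plan share a denominator of $O(\log(NCH))$ bits. Hence every linear program has polynomial size and coefficients of polynomial length, and can be solved in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:con}

The competitive guarantee of~\cite{Li} needs neither identical channels nor the absence of operator-managed channels. For arbitrary independent channels with known statistics, the ratio $1/2$ is attainable deterministically and $13/24$ with randomization, although the greedy algorithm has no positive ratio. We do not claim that $13/24$ is optimal, and we do not know whether $1-1/e$ is attainable without the assumption of Proposition~\ref{prop:large}. Incentives also remain open. A plan depends on the reported valuation and deadline in a way that need not be monotone, so the proof of incentive compatibility in~\cite{Li} does not carry over. Finally, our lemmas use the independence of the channels, and correlated PU traffic would need a different argument.

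\end{document}
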